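\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Balanced Multiple Tests for Exponentially and Infinitely Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Balanced multiple tests keep the family-wise error rate at a prescribed level, exhaust this level under the global null hypothesis, and reject all true hypotheses with the same probability. Munko (2026) proved these properties asymptotically for a fixed number $L$ of hypotheses and a strictly increasing error curve. We prove a finite-sample theorem for arbitrary index sets that contains this result. It assumes that the marginal tails are approximated with relative error $\eta$ down to the local level, with a corresponding condition on the joint distribution. Under arbitrary dependence, the usual critical values can fail unless $L\eta\to0$. We show that weights close to one, drawn once and then kept fixed, give with high probability an error of order $\sqrt{\eta\log L}$ in the level and in the relative balance, provided the local level is slightly smoothed. For small $\eta$ and $L\ge\eta^{-2}$, no non-randomized critical values computed from the approximations attain a better order. One further random factor removes the dependence on $L$ itself. For $z$- and Wald-type statistics with jointly Gaussian reference vectors, no modification is needed: the error in the level is of order $\eta$ for countably many hypotheses with arbitrary correlations and degrees of freedom.

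\section{Introduction}
When several hypotheses are tested together, one usually bounds the family-wise error rate (FWER), the probability of at least one false rejection. If the test statistics have different distributions, it is also desirable that each true hypothesis bears the same share of this risk. Beran \cite{Beran} achieved both by testing at a common local level that is calibrated with an estimate of the joint distribution. His theory allows infinite index sets and assumes limit theorems along converging parameter sequences. The min-$p$ method \cite{WY} rests on the same idea, and Romano and Wolf \cite{RW} extended it to generalized error rates and stepdown tests.

Munko \cite[Theorem~1]{Munko} gave a general formulation that needs only pointwise consistent distribution functions and no measurability. It yields strong control of the FWER, exactness under the global null hypothesis, and balance. The theorem is asymptotic, the number $L$ of hypotheses is fixed, and the FWER must be strictly increasing in the local level. Infinitely many hypotheses are named there as a topic for further work. For growing $L$, Zhilova \cite{Zhilova} justified balanced likelihood-based bootstrap sets by Gaussian approximation and Gaussian anti-concentration, for local levels above the absolute approximation error.

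In this paper, we determine how many hypotheses the general methodology can handle. Our main theorem (Theorem~\ref{main}) gives finite-sample versions of all three conclusions in terms of the accuracy $\eta$ of the approximations, defined in Assumptions~\ref{A1} and~\ref{A2}. Balance is measured by \emph{ratios} of error probabilities, since their differences are trivially small if the local level tends to zero. Let $\tau$ be a lower bound for the local level, and suppose that the approximations fail with probability at most $\eta\tau$. Then we obtain the following.
\begin{itemize}
\item Under arbitrary dependence, the critical values of \cite{Beran,Munko} can fail unless $L\eta\to0$. With nearly equal weights and a smoothed local level, $\eta\log L\to0$ suffices for all but a fraction $\eta$ of the weight vectors. The rate $\sqrt{\eta\log L}$ is optimal among non-randomized critical values computed from the approximations, for small $\eta$ and $L\ge\eta^{-2}$ (Theorem~\ref{lower}).
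\item A randomized version has error $O(\sqrt{\eta\log(1/\tau)})$ for every index set.
\item For countably many $z$- and Wald-type statistics with jointly Gaussian reference vectors, the unmodified critical values have error $O(\eta)$ in the level and $O(\eta\sqrt{\log(1/\tau)})$ in the balance.
\end{itemize}

The proofs rest on two anti-concentration inequalities. Cattaneo, Masini and Underwood \cite{CMU} showed that, under arbitrary dependence, the concentration function of a maximum can grow linearly in $L$. Lemma~\ref{shift} reduces this to $\log L$ for most small shifts of the coordinates. The viewpoint is that of smoothed analysis \cite{ST}, and one step of the proof is the lemma on exponential shifts from graph algorithms \cite{MPVX,EN}. Lemma~\ref{wald} bounds the density of the logarithm of the smallest $p$-value for Wald-type statistics of mixed degrees of freedom. For one-sided $z$-statistics such a bound follows from \cite{CMU}, which builds on \cite{CCK}. Our proof uses Gaussian integration by parts without discarding the Laplacian, as do Chernozhukov and Koike \cite{CK} for convex sets and maxima of projected norms on the Euclidean scale. The additional ingredient here is that reciprocal $p$-values are subharmonic, whatever the degrees of freedom.

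Section~\ref{sec:setup} introduces the setup and Section~\ref{sec:crit} the critical values. The main results follow in Section~\ref{sec:main}. Section~\ref{sec:res} verifies the assumptions for resampling schemes, and Section~\ref{sec:disc} discusses the limitations. The proofs are in the appendix.

\section{General multiple testing setup}\label{sec:setup}
We consider null hypotheses $\mathcal H_{0,\ell}$, $\ell\in\Lambda$, where $\Lambda$ is any non-empty set and $L:=|\Lambda|\le\infty$. Large values of $W_{\ell,n}:\Omega\to\R$ speak against $\mathcal H_{0,\ell}$. We fix the sample size $n$ and the distribution $P$ of the data, and write $\T\subset\Lambda$ for the set of true hypotheses. All objects, including $\Lambda$, may depend on $n$. As in \cite{Munko}, measurability is not required. Outer probabilities \cite{vdVW} are denoted by $P^*$, also on the product $\Omega\times\Omega'$ with a space that carries resampling randomness.

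The statistics are compared with a \emph{reference family} $(W_\ell)_{\ell\in\Lambda}$ of random variables with continuous distribution functions $\F_\ell$. It may be unknown and may depend on $n$ and $P$. Examples are a limit, a Gaussian approximation, or the exact null distribution. With the upper quantile $F^{-1}(p):=\sup\{x\in\R\mid F(x)\le p\}$, $\sup\emptyset=-\infty$, put
\[
p_\ell:=1-\F_\ell(W_\ell),\qquad c_\ell(\zeta):=\F_\ell^{-1}(1-\zeta).
\]
Then $p_\ell$ is uniform, and $W_\ell>c_\ell(\zeta)$ if and only if $p_\ell<\zeta$. For local levels $u\in[0,\infty)^\Lambda$, let
\[
c(u):=(c_\ell(u_\ell))_{\ell\in\Lambda},\qquad \FW(u):=P^*(\exists\ell\in\Lambda:\ p_\ell<u_\ell).
\]
Throughout, $\alpha\in(0,1)$, $a_0:=\min\{\alpha,1-\alpha\}/20$, $\eta\in(0,a_0]$, and $\tau>0$ satisfies
\begin{equation}\label{tau}
\FW(2\tau\one)\le\alpha/2 .
\end{equation}
This implies $\tau\le\alpha/4$. For finite $L$, the choice $\tau=\alpha/(4L)$ is always possible. Under strong dependence, $\tau$ can be a constant even if $L=\infty$.

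\begin{ass}[Accuracy of the reference family]\label{A1}
For all $\ell\in\T$, $\zeta\in[\tau,1]$ and $u\in[\tau,\infty)^\Lambda$,
\begin{gather}
e^{-\eta}\zeta\le P^*(W_{\ell,n}>c_\ell(\zeta))\le e^\eta\zeta,\label{A}\\
P^*(\exists\ell\in\T:\ W_{\ell,n}>c_\ell(u_\ell))\le\FW(e^\eta u)+\eta.\label{B}
\end{gather}
If $\T=\Lambda$, the left side of \eqref{B} is also at least $\FW(e^{-\eta}u)-\eta$.
\end{ass}

The factors $e^{\pm\eta}$ inside $\FW$ make the joint condition weaker than closeness in Kolmogorov distance. In particular, it can be checked without any regularity of the joint distribution; see Lemma~\ref{coupling}.

\begin{ex}\label{exW}
We call the reference family \emph{of Wald type} if $\Lambda$ is countable and there are jointly Gaussian vectors $Y_\ell\sim\mathcal N(0,I_{d_\ell})$ such that each $W_\ell$ is a continuous, strictly increasing function of $V_\ell$. Here $V_\ell=|Y_\ell|$ is the Euclidean norm or, if $d_\ell=1$, possibly $V_\ell=Y_\ell$. The dimensions $d_\ell$ and the cross-covariances are arbitrary. This covers any mixture of one-sided, two-sided and $\chi^2$ limits, including the examples in \cite{Munko}.
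\end{ex}

\begin{ex}\label{exB}
Let $L<\infty$ and let $U_0,\dots,U_L$ be independent and uniform on $[0,1]$. Put $p_\ell=U_0$ if $U_0\le\alpha/2$, and $p_\ell=\alpha/2+(1-\alpha/2)U_\ell$ otherwise. Let $W_\ell=-\log p_\ell$. Then \eqref{tau} holds with $\tau=\alpha/4$, and
\[
\FW(\zeta\one)=1-(1-\alpha/2)\Big(\frac{1-\zeta}{1-\alpha/2}\Big)^L,\qquad\zeta\in[\alpha/2,1].
\]
For large $L$, this curve is very steep to the right of $\alpha/2$.
\end{ex}

\section{Choice of the critical values}\label{sec:crit}
The critical values are computed from random distribution functions $F_{\ell,n}$, $\ell\in\Lambda$, and a random coordinatewise non-decreasing map $F_n:[-\infty,\infty]^\Lambda\to[0,1]$, which plays the role of the joint distribution function. The $F_{\ell,n}$ need not be the marginals of $F_n$. All of them may depend on the data in any way.

\begin{ass}[Accuracy of the approximations]\label{A2}
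There is a $\delta\ge0$ such that, for each $w\in[1,\infty)^\Lambda$, the following holds on a set $A\subset\Omega\times\Omega'$ with $P^*(A^c)\le\delta$:
\begin{gather}
e^{-\eta}\zeta\le1-F_{\ell,n}(c_\ell(\zeta))\le e^\eta\zeta\qquad\text{for all }\ell\in\Lambda,\ \zeta\in[\tau,1],\label{C}\\
\FW(e^{-\eta}\zeta w)-\eta\le1-F_n(c(\zeta w))\le\FW(e^\eta\zeta w)+\eta\qquad\text{for all }\zeta\ge\tau.\label{D}
\end{gather}
\end{ass}

Note that joint accuracy is needed only along one curve at a time.

\medskip\noindent\textbf{Construction of the critical values}
Two features of the error curve cause difficulties. Where it is steep, as in Example~\ref{exB}, small errors in the quantiles change the FWER considerably. Where it is flat, the calibrated local level is unstable. We address the first problem by weights or by a random factor, and the second by averaging over nearby global levels. Let $c_{\ell,n}(\zeta):=F_{\ell,n}^{-1}(1-\zeta)$ and $c_n(u):=(c_{\ell,n}(u_\ell))_{\ell\in\Lambda}$.

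\begin{defi}[Balanced critical values]\label{cv}
Let $\kappa,s,r\in[0,a_0]$ and $w\in[1,e^\kappa]^\Lambda$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Define
\begin{gather*}
R_n(\zeta):=\int_0^1\big\{1-F_n(c_n(e^{rv}\zeta w))\big\}\dd v,\qquad
b_n(a):=\sup\big(\{0\}\cup\{\zeta\in[0,1]\mid R_n(\zeta)\le a\}\big),\\
\beta_n:=\exp\int_0^1\log b_n(\alpha-sv)\dd v,\qquad q_{\ell,n}:=c_{\ell,n}(e^{rU}w_\ell\beta_n).
\end{gather*}
We reject $\mathcal H_{0,\ell}$ if $W_{\ell,n}>q_{\ell,n}$. The deterministic counterparts $R,b,\beta$ are obtained by replacing $R_n(\zeta)$ with $R(\zeta):=\int_0^1\FW(e^{rv}\zeta w)\dd v$.
\end{defi}

For $\kappa=s=r=0$, these are the critical values of \cite[Definition~2]{Munko}. We call them \emph{unmodified}.

\begin{defi}[Generic weights]\label{gw}
Let $L<\infty$ and $\kappa>0$. Draw independent standard exponential variables $E_\ell$, each conditioned on $E_\ell\le\log(2L)$, and put $w_\ell:=\exp\{\kappa E_\ell/\log(2L)\}$.
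\end{defi}

The weights are drawn independently of the data, for instance when the study is planned. All error probabilities below refer to their realized values.

\section{Main results}\label{sec:main}
We denote the actual error probabilities by
\[
\err:=P^*(\exists\ell\in\T:\ W_{\ell,n}>q_{\ell,n}),\qquad\err_\ell:=P^*(W_{\ell,n}>q_{\ell,n}).
\]
If $r>0$, they are computed for fixed $U$ and then averaged over $U$, in which they are monotone. The steepness and the flatness of the error curve are measured by
\[
\omega:=\sup_{0<\zeta\le e^{-(1-\alpha)/2}}\{R(\zeta)-R(e^{-7\eta}\zeta)\},\qquad
D:=\int_0^1\log\frac{b(\alpha-sv+\eta)}{b(\alpha-sv-\eta)}\dd v.
\]
From now on, $C$ denotes constants that depend only on $\alpha$.

\begin{theorem}\label{main}
Let \eqref{tau} and Assumptions~\ref{A1} and~\ref{A2} hold, and put $\bar\beta:=\beta\int_0^1e^{rv}\dd v$. Then the tests of Definition~\ref{cv} satisfy
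\begin{align}
\err&\le\alpha+2\eta+\delta+\omega,\label{m1}\\
\err&\ge\alpha-s-2\eta-\delta-\omega&&\text{if }\T=\Lambda,\label{m2}\\
|\log(\err_\ell/\bar\beta)|&\le\kappa+8\eta+D&&\text{for all }\ell\in\T,\text{ if }\delta\le\eta\tau.\label{m3}
\end{align}
If $s>0$, then $D\le2\eta\log(1/\tau)/s$. Moreover:
\begin{enumerate}
\item[(a)] If $L<\infty$, then $\omega\le7L\eta$.
\item[(b)] If $L<\infty$, generic weights satisfy $\omega\le7e\eta\{\log(2L)/\kappa+4\log(1/\eta)\}$ with probability at least $1-\eta$.
\item[(c)] If $r>0$, then $\omega\le7\eta/r$.
\item[(d)] If the reference family is of Wald type and $\kappa=s=r=0$, then $\omega\le C\eta$ and $D\le C\eta\sqrt{\log(1/\tau)}$.
\end{enumerate}
\end{theorem}

Only part (d) makes a structural assumption on the dependence. To summarize the three conclusions, we call tests \emph{$\rho$-accurate} if $\err\le\alpha+\rho$, if $\err\ge\alpha-\rho$ in the case $\T=\Lambda$, and if there is a $\bar\beta>0$ with $|\log(\err_\ell/\bar\beta)|\le\rho$ for all $\ell\in\T$.

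\begin{cor}\label{rates}
Let the assumptions of Theorem~\ref{main} hold with $\delta\le\eta\tau$.
\begin{enumerate}
\item[(i)] Let $L<\infty$, $r=0$ and $\kappa=s=\sqrt{\eta\log(2L)}\le a_0$. With probability at least $1-\eta$, generic weights give $C\sqrt{\eta\log(2L)}$-accurate tests.
\item[(ii)] Let $\Lambda$ be arbitrary, $\kappa=0$, $r=\sqrt\eta$ and $s=\sqrt{\eta\log(1/\tau)}\le a_0$. Then the tests are $C\sqrt{\eta\log(1/\tau)}$-accurate.
\item[(iii)] For a reference family of Wald type, the unmodified tests are $C\eta\sqrt{\log(1/\tau)}$-accurate.
\end{enumerate}
\end{cor}

This follows by inserting the parameters into Theorem~\ref{main}. In (i), we first replace $\tau$ by $\max\{\tau,\alpha/(4L)\}$, which preserves all assumptions. The next corollary contains Theorem~1 of \cite{Munko}, whose monotonicity condition implies the uniqueness condition below.

\begin{cor}\label{fixed}
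Let $L<\infty$, $P$ and the reference family be fixed, and let $\kappa=r=0$. Suppose that $(W_{\ell,n})_{\ell\in\T}$ converges in distribution to $(W_\ell)_{\ell\in\T}$. Suppose also that $F_n$ and $F_{\ell,n}$ are distribution functions that converge pointwise, in outer probability, to those of $(W_\ell)_{\ell\in\Lambda}$ and $W_\ell$.

For $s=0$, we have $\limsup\err\le\alpha$, and $\err\to\alpha$ if $\T=\Lambda$. If $\FW(\zeta\one)=\alpha$ has a unique solution $\beta_0$, then in addition $\err$ converges and $\err_\ell\to\beta_0$ for all $\ell\in\T$. If $s=s_n\to0$ sufficiently slowly, all these conclusions hold without uniqueness, with $\beta_0$ the smallest solution.
\end{cor}

Next, we show that the modification in Corollary~\ref{rates}(i) is needed and that its rate cannot be improved.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(1)] For every finite $L$, there is a problem with $\T=\Lambda$ that satisfies \eqref{tau} and Assumptions~\ref{A1} and~\ref{A2} with $\delta=0$, $\tau=\alpha/4$, and in which the unmodified tests have
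\[
\err\ge1-(1-\alpha)e^{-\alpha L\eta/2}.
\]
\item[(2)] There is an $\eta_0=\eta_0(\alpha)>0$ with the following property. Let $\eta\le\eta_0$, $\eta^{-2}\le L<\infty$ and
\[
\rho:=\frac{\alpha(1-\alpha)}{40}\min\{1,\sqrt{\eta\log L}\}.
\]
Then there are two problems with $\T=\Lambda$ and the same deterministic approximations $F_n,F_{\ell,n}$, both satisfying \eqref{tau} and Assumptions~\ref{A1} and~\ref{A2} with $\delta=0$, $\tau=\alpha^2/32$, such that no fixed vector of critical values is $\rho/2$-accurate in both.
\end{enumerate}
\end{theorem}

Part (2) applies to every rule that computes critical values from the approximations and from quantities fixed in advance, such as weights. Hence, as $\eta\to0$, the condition $\eta\log L\to0$ is the exact threshold for such rules under arbitrary dependence. Beyond it they fail, whereas the randomized tests in Corollary~\ref{rates}(ii) remain $C\sqrt\eta$-accurate in these two problems.

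\begin{rem}[Cost of the modification]
Let $b_0$ be the function $b$ for $\kappa=r=0$, so that $b_0(\alpha)$ is the ideal balanced level. By \eqref{bn} below and $b\ge e^{-\kappa-r}b_0$, every hypothesis is tested on $A$ at a nominal local level of at least $e^{-\kappa-r-3\eta}b_0(\alpha-s-\eta)$.

If only an upper bound on the FWER is wanted and $\eta$ is known, weights are unnecessary. Replacing $\beta_n$ by $e^{-7\eta}\beta_n$ removes $\omega$ from \eqref{m1}, by the same proof. This is in the spirit of the slightly conservative bootstrap \cite{Deng}. However, it gives up exactness: in Example~\ref{exB} with exact distributions and $L\eta\to\infty$, the FWER drops to at most $\alpha/2$.
\end{rem}

\section{Consistent resampling schemes}\label{sec:res}
In this section, all random quantities are measurable. The first lemma shows that a coupling and a condition on the marginals suffice for our assumptions.

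\begin{lem}\label{coupling}
Let $\Lambda$ be countable, and let each $\F_\ell$ have a density and a hazard rate of at most $\lambda$ on $\{1-\F_\ell\ge\tau/2\}$. Suppose that $(W'_\ell)$ can be coupled with $(W_\ell)$ such that $P(\sup_\ell|W'_\ell-W_\ell|>\varepsilon)\le\pi$, where $\lambda\varepsilon+2\pi/\tau\le\eta$. Then $(W'_\ell)$ satisfies Assumption~\ref{A1} with $\T=\Lambda$. Equivalently, its distribution functions satisfy \eqref{A}--\eqref{B} in both directions, and hence \eqref{C} and \eqref{D}.
\end{lem}

For resampled statistics, the lemma is applied conditionally on the data.

\begin{ex}
We observe $n$ independent copies of $\mu+\sigma\circ Y\in\R^d$, where $\circ$ is the coordinatewise product, $Y\sim\mathcal N(0,\Gamma)$ has a known correlation matrix, and $\sigma\in(0,1]^d$ is unknown. Let $\mathcal H_{0,\ell}$ state that $\mu_j=0$ for all $j\in K_\ell$. We use $W_{\ell,n}=g_\ell(\sqrt n\bar X)$, where $g_\ell$ depends only on the coordinates in $K_\ell$ and is $1$-Lipschitz in the maximum norm. Convexity is not required.

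Suppose that $W_\ell=g_\ell(\sigma\circ Y)$ satisfies the hazard condition with $\tau=\alpha/(4L)$ and $\lambda=O(\sqrt m)$, where $m:=\log(dLn)$. Assumption~\ref{A1} holds without error. The parametric bootstrap uses $g_\ell(\hat\sigma\circ Y)$ with the sample standard deviations $\hat\sigma$. By Gaussian concentration, $\|\hat\sigma-\sigma\|_\infty=O(\sqrt{m/n})$ and $\|Y\|_\infty=O(\sqrt m)$, each with probability at least $1-(Ln)^{-2}$. Lemma~\ref{coupling} gives Assumption~\ref{A2} with $\eta$ of order $m^{3/2}/\sqrt n$ and $\delta=(Ln)^{-2}$. Thus, Corollary~\ref{rates}(i) yields $o(1)$-accurate tests if $m^5=o(n)$.
\end{ex}

The second lemma concerns Monte Carlo approximations.

\begin{lem}\label{MC}
Let $L<\infty$. Suppose that the conditional joint and marginal distribution functions $G_n,G_{\ell,n}$ of the resampled statistics satisfy Assumption~\ref{A2} with $\eta\le a_0/2$ and $\delta$. Then the empirical distribution functions of $B$ conditionally independent resamples satisfy it with $2\eta$ and $\delta+(2L+2)e^{-B\tau\eta^2/6}$.
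\end{lem}

\addtocounter{ex}{-2}
\begin{ex}[continued]
Let the test statistics and $B$ resamples be independent copies of $(W_\ell)$, so that the resampling scheme is exact. Let $B\to\infty$, $L/B\to\infty$ and $\log L=o(B^{1/3})$. By Lemma~\ref{MC} with $\eta=B^{-1/3}$, the tests in Corollary~\ref{rates}(i) are $o(1)$-accurate with probability tending to one over the weights.

In contrast, the unmodified Monte Carlo tests of \cite[Corollary~1]{Munko} have $\err\to1$. Indeed, let $N$ be the number of resamples with $U_0\le\alpha/2$. They have the $N$ largest values in every coordinate. If $N\le\alpha B$, then $R_n((N+1)/B)=N/B\le\alpha$. Hence, $q_{\ell,n}$ is at most the largest of the other $B-N$ values in coordinate $\ell$. It follows that $\err\ge P(N\le\alpha B)\{1-(1-1/(B+1))^L\}\to1$.
\end{ex}

\section{Discussion}\label{sec:disc}
We extended the main theorem of \cite{Munko} to finite samples and arbitrary index sets. Under arbitrary dependence, slightly unequal weights raise the admissible number of hypotheses from $o(1/\eta)$ to $\exp\{o(1/\eta)\}$, and no non-randomized critical values computed from the approximations go further. For reference families of Wald type, the original tests need no modification. By inversion, the bounds for $\T=\Lambda$ also describe the coverage of simultaneous confidence regions.

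Some limitations remain. If $\tau\to0$, relative accuracy of the marginal tails is a moderate deviation requirement that has to be checked in each model. The set of good weights depends on the reference family, and by Theorem~\ref{lower} no single weight vector serves all problems at our rate. The lower bound uses the factors $e^{\pm\eta}$ in the joint condition, and we do not claim it under joint accuracy in Kolmogorov distance. Finally, Theorem~\ref{main}(d) does not cover weighted sums of $\chi^2$ variables, for which parts (a)--(c) remain available.

\appendix
\section{Details on resampling schemes}
\begin{proof}[Proof of Lemma~\ref{coupling}]
For $\zeta\in[\tau,1]$, the hazard bound and $e^{-\lambda\varepsilon}\ge1/2$ give
\[
1-\F_\ell(c_\ell(\zeta)-\varepsilon)\le e^{\lambda\varepsilon}\zeta,\qquad
1-\F_\ell(c_\ell(\zeta)+\varepsilon)\ge e^{-\lambda\varepsilon}\zeta.
\]
Thus, if the coupling succeeds, we have up to null sets
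\[
\{p_\ell<e^{-\lambda\varepsilon}\zeta\}\subset\{W'_\ell>c_\ell(\zeta)\}\subset\{p_\ell<e^{\lambda\varepsilon}\zeta\}.
\]
For $\zeta>1$, these inclusions are trivial. Taking unions and using $\pi\le\eta$ proves the joint bounds. The marginal probability lies between $e^{-\lambda\varepsilon}\zeta(1-e^{\lambda\varepsilon}\pi/\tau)\ge e^{-\eta}\zeta$ and $e^{\lambda\varepsilon}\zeta(1+\pi/\tau)\le e^\eta\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{MC}]
Fix $w$ and condition on data in the corresponding set $A$. The process $1-F_{\ell,n}(\cdot)$ is distributed as $\Gamma_B(1-G_{\ell,n}(\cdot))$, where $\Gamma_B(t)$ is the fraction of $B$ independent uniform variables below $t$. Let $h(x)=x\log x-x+1$. By \cite[Lemma~1]{Wellner}, for $x\ge1$,
\[
P\Big(\sup_{t\in[a,1]}\Gamma_B(t)/t\ge x\Big)\le e^{-Bah(x)},\qquad
P\Big(\sup_{t\in[a,1]}t/\Gamma_B(t)\ge x\Big)\le e^{-Bah(1/x)}.
\]
We take $a=\tau/2\le e^{-\eta}\tau$ and $x=e^\eta$, and note that $h(e^{\pm\eta})\ge\eta^2/3$. Hence, \eqref{C} holds with $2\eta$ outside an event of probability at most $2Le^{-B\tau\eta^2/6}$.

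Further, $1-F_n(c(\zeta w))$ is the fraction of resamples $W^*$ with $\min_\ell\{1-\F_\ell(W^*_\ell)\}/w_\ell<\zeta$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, it is within $\eta$ of its conditional mean for all $\zeta$, except with probability at most $2e^{-2B\eta^2}$. This gives \eqref{D} with $2\eta$.
\end{proof}

\section{Proofs}
\noindent\textbf{Proof of Theorem~\ref{main}}
We first establish the two anti-concentration inequalities.

\begin{lem}\label{shift}
Let $X_1,\dots,X_L$ be arbitrarily dependent, each with a density bounded by one. Let $E=(E_1,\dots,E_L)$ consist of independent standard exponential variables, independent of $X$. For $h,x>0$, put
\[
Q:=\sup_{y\in\R}P\Big(y\le\max_\ell(X_\ell+hE_\ell)\le y+x\ \Big|\ E\Big).
\]
Then $\E Q^k\le k(x/h+2kx)^{k-1}$ for all $k\in\mathbb N$.
\end{lem}
\begin{proof}
We begin with the lemma on exponential shifts \cite[Lemma~1]{EN}. For constants $m_\ell$, let $T_\ell=m_\ell+hE_\ell$. Then, for $1\le N\le L$,
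\begin{equation}\label{top}
P(\text{the $N$ largest $T_\ell$ lie within $x$ of each other})\le(x/h)^{N-1}.
\end{equation}
To see this, fix a set $K$ of $N-1$ indices and let $t=\max_{\ell\notin K}T_\ell$. Given $t$, the lack of memory yields $P(t<T_\ell\le t+x)\le(x/h)P(T_\ell>t)$ for each $\ell\in K$, and these $T_\ell$ are independent. Multiply over $\ell\in K$, take expectations, and sum over $K$. The events that $K$ indexes the $N-1$ largest values are disjoint, which gives \eqref{top}.

Now let $X^1,\dots,X^k$ be independent copies of $X$, independent of $E$. Let $M^i=\max_\ell(X^i_\ell+hE_\ell)$, and let $J_i$ be the smallest maximizing index. Then
\[
\E Q^k\le P\big(\max_iM^i-\min_iM^i\le x\big).
\]
On the latter event, choose $I\subset\{1,\dots,k\}$ such that $(J_i)_{i\in I}$ lists each value among $J_1,\dots,J_k$ exactly once. Then both of the following events occur:
\begin{itemize}
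\item[$A_I$:] the $J_i$, $i\in I$, are distinct and the $M^i$, $i\in I$, lie within $x$ of each other;
\item[$B_I$:] for each $j\notin I$, there is an $i\in I$ with $|X^j_{J_i}-X^i_{J_i}|\le x$.
\end{itemize}
Fix $I$ with $|I|=N$. The event $A_I$ and the indices $J_i$, $i\in I$, are determined by $E$ and $(X^i)_{i\in I}$. Given these variables, $B_I$ has probability at most $(2kx)^{k-N}$, by independence of the remaining copies and the density bound.

To bound $P(A_I)$, condition on $(X^i)_{i\in I}$ and put $m_\ell=\max_{i\in I}X^i_\ell$. Then $\max_\ell T_\ell=\max_{i\in I}M^i$. On $A_I$, the $N$ distinct indices $J_i$ satisfy $T_{J_i}\ge M^i\ge\max_\ell T_\ell-x$. So \eqref{top} gives $P(A_I)\le(x/h)^{N-1}$. Since $\binom kN\le k\binom{k-1}{N-1}$, we conclude
\[
\E Q^k\le\sum_{N=1}^k\binom kN(x/h)^{N-1}(2kx)^{k-N}\le k(x/h+2kx)^{k-1}.\qedhere
\]
\end{proof}

For the second lemma, we use the Gaussian isoperimetric inequality \cite{Borell}. If $Z$ is standard normal in $\R^d$ and $K_t$ is the $t$-neighborhood of a Borel set $K$, then $\Phi^{-1}(P(Z\in K_t))\ge\Phi^{-1}(P(Z\in K))+t$.

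\begin{lem}\label{wald}
Let the reference family be of Wald type, $M:=\sup_\ell(-\log p_\ell)$ and $m_0>0$. There is a constant $C_0$, depending only on $m_0$, such that
\begin{align}
P(m<M\le m+x)&\le C_0x&&\text{for }m\ge m_0,\ 0<x\le1,\label{w1}\\
\Phi^{-1}(P(M\le m'))&\ge\Phi^{-1}(P(M\le m))+\frac{m'-m}{11(1+\sqrt{m'})}&&\text{for }0<m<m'.\label{w2}
\end{align}
\end{lem}
\begin{proof}
Both statements pass to increasing limits of $M$, so we may assume $L<\infty$. Write $Y_\ell=B_\ell Z$ with $Z$ standard normal in $\R^d$ and $B_\ell B_\ell^\top=I$, and regard all variables as functions of $Z$.

\emph{Step 1: hazard rates.} Let $V$ be one of the $V_\ell$, with density $f$ and survival function $S$. Put $H=-\log S$ and $\lambda=H'=f/S$. The mode $v_0$ is $0$ in the normal case and $\sqrt{d_\ell-1}$ in the $\chi$ case. The density is log-concave, so $\lambda$ is non-decreasing. Moreover, $(\log f)'(v_0+)=0$ and $-2\le(\log f)''\le-1$ on $(v_0,\infty)$. For $v=v_0+a$ with $a>0$, the identity $1/\lambda(v)=\int_0^\infty f(v+y)/f(v)\dd y$ therefore gives
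\[
\frac{e^{-2}}{1+a}\le\int_0^\infty e^{-2ay-y^2}\dd y\le\frac1{\lambda(v)}\le\int_0^\infty e^{-ay}\dd y=\frac1a.
\]
The right inequality implies $H(v)\ge a^2/2$. With the left one, and with monotonicity for $v\le v_0$, we obtain
\begin{equation}\label{hu}
\lambda\le11(1+\sqrt H).
\end{equation}
As $V$ is a $1$-Lipschitz function of $Z$, isoperimetry gives $f\ge\varphi(\Phi^{-1}(S))$, where $\varphi=\Phi'$. The function $m\mapsto e^m\varphi(\Phi^{-1}(e^{-m}))$ is positive and continuous on $[m_0,\infty)$, and asymptotic to $\sqrt{2m}$. Hence, there is a $\gamma=\gamma(m_0)>0$ with
\begin{equation}\label{hl}
\lambda\ge\gamma(1+\sqrt H)\quad\text{whenever }H\ge m_0.
\end{equation}

\emph{Step 2: subharmonicity.} Let $\mathcal L=\Delta-z\cdot\nabla$ and $X=H(V)$, so that $e^X$ is the reciprocal $p$-value. On $\{X>0\}$, the function $V$ is smooth, $|\nabla V|=1$, and $\mathcal LV=(\log f)'(V)$. Indeed, both sides equal $-V$ in the normal case and $(d_\ell-1)/V-V$ in the $\chi$ case. From $f=\lambda e^{-H}$ we get $(\log f)'=\lambda'/\lambda-\lambda$. Thus, $|\nabla X|=\lambda(V)$, $\mathcal LX=2\lambda'(V)-\lambda(V)^2$, and
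\[
\mathcal Le^X=2\lambda'(V)e^X\ge0.
\]
Near each point of the open set $\{M>0\}$, the function $e^M$ is a maximum of finitely many smooth positive functions $u_j$ with $\mathcal Lu_j\ge0$. The inequality is inherited by $(\sum_ju_j^k)^{1/k}$, which is convex and increasing in $(u_j)$. Letting $k\to\infty$ shows that $\mathcal Le^M\ge0$ weakly on $\{M>0\}$. That is, $\E\langle\nabla g,\nabla e^M\rangle\le0$ for all Lipschitz $g\ge0$ with compact support in this set.

\emph{Step 3: proof of \eqref{w1}.} Let $\psi$ rise linearly from $0$ to $1$ on $[m,m+x]$, equal $1$ up to $m+1$, fall linearly to $0$ on $[m+1,m+2]$, and vanish elsewhere. Take $g=\psi(M)e^{-M}\chi_j$ with compactly supported cutoffs $\chi_j\uparrow1$ such that $|\nabla\chi_j|\le1/j$. Almost everywhere on $\{M>0\}$, $|\nabla M|$ equals the hazard rate of a maximizing index. By \eqref{hu}, it is bounded on $\{m\le M\le m+2\}$. Letting $j\to\infty$ yields
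\[
\E\big[(\psi'(M)-\psi(M))|\nabla M|^2\big]\le0.
\]
The level sets of $M$ are null sets. So \eqref{hu} and \eqref{hl} imply
\[
\frac{\gamma^2(1+\sqrt m)^2}{x}P(m<M\le m+x)\le2\,\E\big[|\nabla M|^2;\ m<M<m+2\big]\le242(1+\sqrt{m+2})^2,
\]
which proves \eqref{w1}.

\emph{Step 4: proof of \eqref{w2}.} Let $t$ be the last term in \eqref{w2}. By \eqref{hu}, $H^{-1}(m')-H^{-1}(m)\ge t$ for every index. Since each $V_\ell$ is $1$-Lipschitz, the $t$-neighborhood of $\{M\le m\}$ lies in $\{M\le m'\}$. Isoperimetry completes the proof.
\end{proof}

We now turn to Theorem~\ref{main}.

\emph{The range of the local levels.} We have $R(\zeta)\ge\zeta$ on $[0,1]$, and $R(2e^{-\kappa-r}\tau)\le\alpha/2$ by \eqref{tau}. As $\kappa+r\le1/20$, it follows that
\begin{equation}\label{range}
e^{1/2}\tau\le b(a)\le a\qquad\text{for }a\in[\alpha/2,1).
\end{equation}
Define $\beta_\pm:=\exp\int_0^1\log b(\alpha-sv\pm\eta)\dd v$. Then $\beta_+/\beta_-=e^D$ and
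\[
b(\alpha-s-\eta)\le\beta_-\le\beta\le\beta_+\le b(\alpha+\eta).
\]
We also note that
\begin{equation}\label{toprange}
e^{7a_0}b(\alpha+\eta)\le e^{7a_0}(\alpha+a_0)\le e^{8a_0-(1-\alpha)}\le e^{-(1-\alpha)/2}.
\end{equation}

\emph{Deterministic bounds for the critical values.} On $A$, we claim that
\begin{equation}\label{quant}
c_\ell(e^{2\eta}\zeta)\le c_{\ell,n}(\zeta)\le c_\ell(e^{-2\eta}\zeta)\qquad\text{for all }\ell\in\Lambda,\ \zeta\ge e^{2\eta}\tau.
\end{equation}
The first inequality is trivial if $e^{2\eta}\zeta>1$. Otherwise, it follows from $F_{\ell,n}(c_\ell(e^{2\eta}\zeta))\le1-\zeta$, which holds by \eqref{C}. The second is trivial if $\zeta>1$. Otherwise, it follows from $F_{\ell,n}(c_\ell(e^{-2\eta}\zeta))\ge1-e^{-\eta}\zeta>1-\zeta$.

By \eqref{quant}, the monotonicity of $F_n$, and \eqref{D},
\[
R(e^{-3\eta}\zeta)-\eta\le R_n(\zeta)\le R(e^{3\eta}\zeta)+\eta\qquad\text{for }\zeta\ge e^{2\eta}\tau.
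\]
Let $a\in[\alpha-s,\alpha]$. Then $R_n(\zeta)\le a$ for $e^{2\eta}\tau\le\zeta<e^{-3\eta}b(a-\eta)$, and this interval is non-empty by \eqref{range}. Likewise, $R_n(\zeta)>a$ for $e^{3\eta}b(a+\eta)<\zeta\le1$. Hence, $e^{-3\eta}b(a-\eta)\le b_n(a)\le e^{3\eta}b(a+\eta)$, and so
\begin{equation}\label{bn}
e^{-3\eta}\beta_-\le\beta_n\le e^{3\eta}\beta_+.
\end{equation}
Using \eqref{quant} once more, we obtain on $A$
\begin{equation}\label{sand}
c_\ell(e^{5\eta+rU}w_\ell\beta_+)\le q_{\ell,n}\le c_\ell(e^{-5\eta+rU}w_\ell\beta_-)\qquad\text{for all }\ell\in\Lambda.
\end{equation}
For fixed $U$, these bounds are deterministic. Their arguments lie in $[\tau,1]$ by \eqref{range} and \eqref{toprange}.

\emph{Proof of \eqref{m1}--\eqref{m3}.} We apply Assumption~\ref{A1} to the bounds in \eqref{sand} and integrate over $U$. This gives $\err\le R(e^{6\eta}\beta_+)+\eta+\delta$, where
\[
R(e^{6\eta}\beta_+)\le R(e^{-\eta}b(\alpha+\eta))+\omega\le\alpha+\eta+\omega
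\]
by \eqref{toprange}. If $\T=\Lambda$, it also gives $\err\ge R(e^{-6\eta}\beta_-)-\eta-\delta$, where
\[
R(e^{-6\eta}\beta_-)\ge R(e^\eta b(\alpha-s-\eta))-\omega\ge\alpha-s-\eta-\omega.
\]
Finally, with $\mu_r:=\int_0^1e^{rv}\dd v\ge1$, \eqref{A} yields
\[
e^{-6\eta}\mu_r\beta_--\delta\le\err_\ell\le e^{\kappa+6\eta}\mu_r\beta_++\delta.
\]
If $\delta\le\eta\tau$, then $\delta\le\eta e^{-6\eta}\beta_-$. Now \eqref{m3} follows from $1-\eta\ge e^{-2\eta}$ and $e^{-D}\beta\le\beta_-\le\beta_+\le e^D\beta$.

\emph{The bound on $D$.} For $s>0$, \eqref{range} gives
\[
sD=\int_{\alpha-\eta}^{\alpha+\eta}\log b(a)\dd a-\int_{\alpha-s-\eta}^{\alpha-s+\eta}\log b(a)\dd a\le2\eta\log(1/\tau).
\]

\emph{Parts (a) and (b).} Let $x=7\eta$. The variables $X_\ell=-\log p_\ell$ are standard exponential, and $\FW(\zeta w)=P(\max_\ell(X_\ell+\log w_\ell)>-\log\zeta)$. Thus, $\omega$ is at most the largest probability that this maximum falls into an interval of length $x$. A union bound gives (a).

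For (b), use Lemma~\ref{shift} with $h=\kappa/\log(2L)$ and $k=\lceil\log(1/(7\eta^2))\rceil\le2\log(1/\eta)$. Put $y=x/h+2kx$. The conditioning event in Definition~\ref{gw} has probability $(1-1/(2L))^L\ge1/2$. By Markov's inequality, generic weights therefore satisfy
\[
P(\omega>ey)\le\frac{2ky^{k-1}}{(ey)^k}\le\frac1{xe^k}\le\eta.
\]

\emph{Part (c).} The function $g(t):=\FW(e^tw)$ takes values in $[0,1]$. With $t=\log\zeta$,
\[
R(\zeta)-R(e^{-x}\zeta)=\frac1r\Big(\int_{t+r-x}^{t+r}g-\int_{t-x}^tg\Big)\le\frac xr.
\]

\emph{Part (d).} Here $R(\zeta)=P(M>-\log\zeta)$. With $m_0=(1-\alpha)/2$, \eqref{w1} gives $\omega\le C\eta$. It also shows that $R$ is continuous on $(0,e^{-m_0}]$, so that $R(b(\alpha\pm\eta))=\alpha\pm\eta$. Apply \eqref{w2} with $m=-\log b(\alpha+\eta)$ and $m'=-\log b(\alpha-\eta)\le\log(1/\tau)$. As $\tau\le1/4$,
\[
D=m'-m\le11\big(1+\sqrt{\log(1/\tau)}\big)\big\{\Phi^{-1}(1-\alpha+\eta)-\Phi^{-1}(1-\alpha-\eta)\big\}\le C\eta\sqrt{\log(1/\tau)}.
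\]
This completes the proof.\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{fixed}}
By the multivariate P\'olya theorem \cite[Lemma~3]{Munko}, $F_n$ and $F_{\ell,n}$ converge uniformly in outer probability, because their limits are continuous. By the portmanteau theorem and the same monotonicity argument, $P^*(\exists\ell\in\T:W_{\ell,n}>t_\ell)$ converges uniformly in $t$ to $P(\exists\ell\in\T:W_\ell>t_\ell)$. The same holds for single indices. Let $\tau=\alpha/(4L)$. An absolute error $\varepsilon\le\tau/2$ is a relative error of at most $e^{\pm2\varepsilon/\tau}$ for $\zeta\ge\tau$. Hence, both assumptions hold with some $\eta_n\to0$ and $\delta_n\le\eta_n\tau$. The first claims follow from \eqref{m1}, \eqref{m2} and (a).

The function $R$ is continuous. If $R(\zeta)=\alpha$ has a unique solution and $s=0$, then $\beta_\pm\to\beta_0$. In general, $b(a)$ tends to the smallest solution $\beta_0$ as $a\uparrow\alpha$. If $s_n\to0$ and $\eta_n/s_n\to0$, then $\beta\to\beta_0$ and $D\to0$, so again $\beta_\pm\to\beta_0$. In both cases, \eqref{sand} gives $\err\to P(\exists\ell\in\T:p_\ell<\beta_0)$ and $\err_\ell\to\beta_0$.\hfill$\square$

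\medskip\noindent\textbf{Proof of Theorem~\ref{lower}}
In both parts, $F_n$ and $F_{\ell,n}$ are the distribution functions of the reference family. So Assumption~\ref{A2} holds with $\delta=0$.

For (1), take Example~\ref{exB} and $W_{\ell,n}=W_\ell+\eta$. The shift multiplies all local levels by $e^\eta$, so Assumption~\ref{A1} holds. The level $\beta\in[\alpha/2,\alpha]$ solves $\FW(\beta\one)=\alpha$. Therefore,
\[
1-\err=(1-\alpha)\Big(\frac{1-e^\eta\beta}{1-\beta}\Big)^L\le(1-\alpha)(1-\eta\beta)^L\le(1-\alpha)e^{-\alpha L\eta/2}.
\]

For (2), put $\gamma=\alpha(1-\alpha)/40\le1/160$, $y=\log(4/\alpha)$ and $\lambda=\log L/(16\rho)$. For small $\eta_0$, we have $\gamma\sqrt\eta\le\rho\le\gamma$, and hence $\lambda\le L^{1/4}\log L/(16\gamma)$. As $L\ge\eta_0^{-2}$, we can choose $\eta_0\le a_0$ such that
\begin{equation}\label{small}
\eta\le4\rho,\qquad\lambda\ge1,\qquad4\lambda L^{-1/2}/\alpha\le1/3,\qquad1-\exp(-L^{1/4})>\alpha+\rho.
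\end{equation}

\emph{Construction.} Let $\xi_0,\dots,\xi_L$ be independent and non-negative. Let $\xi_0$ be standard exponential and, for $\ell\ge1$ and $t\ge0$,
\[
P(\xi_\ell>t)=g(t):=\min\{L^{-1/2},L^{-1}e^{-\lambda(t-y)}\}.
\]
The second expression applies for $t\ge y-8\rho>0$. Put $W_\ell=\max\{\xi_0,\xi_\ell\}$. Its survival function is $S(t)=e^{-t}+(1-e^{-t})g(t)$ for $t\ge0$.

The function $e^tg(t)$ is maximal at $y-8\rho$. So $\lambda e^tg(t)\le1/3$ by \eqref{small}, and $e^{-t}\le S(t)\le\frac43e^{-t}$. Moreover, $-S'=e^{-t}(1-g)-(1-e^{-t})g'$ with $0\le-g'\le\lambda g$. It follows that the hazard rate satisfies
\begin{equation}\label{haz}
1/2\le-S'/S\le2\quad\text{almost everywhere on }(0,\infty).
\end{equation}
Since $S(2y)\ge\alpha^2/16$ and $P(\max_\ell W_\ell>2y)\le\alpha^2/16+\alpha/4\le\alpha/2$, condition \eqref{tau} holds with $\tau=\alpha^2/32$.

The two problems are $W_{\ell,n}=W_\ell$ and $W_{\ell,n}=W_\ell+\eta/2$. By \eqref{haz}, $S(t+\eta/2)\le S(t)\le e^\eta S(t+\eta/2)$ for all $t$. Hence, both satisfy Assumption~\ref{A1}.

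\emph{No critical values serve both problems.} Suppose that $(t_\ell)$ is $\rho/2$-accurate in both, with family-wise error rates $e_0$ and $e_1$. Let $m=\min_\ell t_\ell$. As $0<e_0<1$, we have $0<m<\infty$ and
\[
1-e_0=(1-e^{-m})\prod_\ell(1-g(t_\ell)).
\]
Balance in the first problem and \eqref{haz} give $t_\ell\le m+2\rho$ for all $\ell$. If $m\le y-6\rho$, then $g(t_\ell)\ge L^{-3/4}$ for all $\ell$. This would imply $e_0\ge1-\exp(-L^{1/4})>\alpha+\rho$. Thus, $m>y-6\rho$, and $e^{-m}\le\alpha/2$. By a union bound,
\[
\sum_\ell g(t_\ell)\ge e_0-\alpha/2\ge\alpha/4.
\]
Since $t_\ell-\eta/2>y-8\rho$, we have $g(t_\ell-\eta/2)=e^{\lambda\eta/2}g(t_\ell)$. Consequently,
\[
\frac{1-e_1}{1-e_0}\le\exp\Big(-\frac{\lambda\eta}2\sum_\ell g(t_\ell)\Big)\le\exp\Big(-\frac{\alpha\eta\log L}{128\rho}\Big)\le\exp\Big(-\frac{\alpha\rho}{128\gamma^2}\Big).
\]
Using $1-e_0\ge(1-\alpha)/2$ and $1-e^{-z}\ge\min\{1,z\}/2$, we obtain
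\[
e_1-e_0\ge\frac{1-\alpha}4\min\Big\{1,\frac{\alpha\rho}{128\gamma^2}\Big\}>2\rho.
\]
This contradicts $|e_1-e_0|\le\rho$.\hfill$\square$

\end{document}
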